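# Self-adaptive methods for split variational inclusions: uniformly continuous monotone terms and non-summable step size increments

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma and Jia proved weak convergence of a self-adaptive inertial projection and contraction method for the split variational inclusion problem. Their forward operator is Lipschitz continuous, and their step sizes may increase only by a summable amount. We relax both restrictions in real Hilbert spaces. First, the iteration still converges weakly when a uniformly continuous monotone operator is added, although the step sizes may tend to zero. Second, if the step sizes are capped and the contraction step is skipped whenever a simple test fails, then the increments may be arbitrary, and uniform continuity is needed only on bounded sets. No line search is used. In the non-Lipschitz case, two auxiliary parameter sequences are assumed to have bounded variation. When these are constant, we prove a polynomial rate for the last iterate for Lipschitz operators, and also for Hölder operators in a non-inertial version of the method. Examples show that summability is necessary without the test, and that local Lipschitz continuity cannot replace uniform continuity.

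**Keywords** Split variational inclusion problem, Self-adaptive step size, Uniformly continuous operator, Projection and contraction method, Last iterate

**Mathematics Subject Classification** 47H05 · 47J25 · 47J20 · 65K15

## 1 Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. An operator $B:H\to2^H$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Bx$ and $b\in By$. It is *maximal monotone* if it has no proper monotone extension. Its resolvent with parameter $\beta>0$ is $J^B_\beta=(I+\beta B)^{-1}$.

Let $B_i:H_i\to2^{H_i}$ be maximal monotone, let $f_i:H_i\to H_i$ be monotone, and let $A:H_1\to H_2$ be bounded and linear. The split monotone variational inclusion problem (*SMVIP*) of Moudafi [1] is to

$$\text{find } x\in H_1 \text{ with } 0\in f_1(x)+B_1(x),\quad 0\in f_2(Ax)+B_2(Ax). \tag{1}$$

The case $f_1=f_2=0$ is the split variational inclusion problem (*SVIP*), studied by Byrne et al. [2]. Chuang [3] and Majee and Nahak [4] solved it by inertial versions of the projection and contraction method [5,6], with step sizes depending on $\|A\|$. This dependence can be avoided by a line search [7] or by self-adaptive steps [8,9].

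Writing $F_n=A^*(I-J^{B_2}_{\beta_n})A$, Ma and Jia [10] considered the iteration

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=J^{B_1}_{\beta_n}(w_n-\lambda_nF_nw_n),\\ d_n=w_n-y_n-\lambda_n(F_nw_n-F_ny_n),\\ x_{n+1}=w_n-\kappa\dfrac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n,\end{cases}\tag{2}$$

with the step size

$$\lambda_{n+1}=\min\Big\{\frac{\delta\|w_n-y_n\|^2}{\langle F_nw_n-F_ny_n,w_n-y_n\rangle},\ \lambda_n+S_n\Big\},\qquad\sum_{n=1}^\infty S_n<\infty. \tag{3}$$

Summable increments also appear in the rule of Liu and Yang [11]. The main theorem of [10] gives weak convergence to a solution of the *SVIP* when one exists, $0<\delta<1$, $0<\kappa<2$, $\inf\beta_n>0$, and $\{\theta_n\}$ is non-decreasing with

$$0\le\theta_n\le\theta<\frac{\nu}{\nu+1+\max\{1,\nu\}},\qquad \nu=\frac{2-\kappa}{\kappa}. \tag{4}$$

Its proof rests on the fact that $\lambda_n$ has a positive limit. The limit exists because $\{S_n\}$ is summable, and it is positive because $F_n$ is Lipschitz continuous.

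For problem (1), Izuchukwu, Reich and Shehu [12] treated monotone Lipschitz operators $f_i$. Non-Lipschitz operators are usually handled by an Armijo-type search at each iteration, under uniform continuity or in finite dimension [13–15], or by regularization with prescribed vanishing parameters [16]. See also [17] for a recent inertial contraction method for one non-Lipschitz inclusion. In finite dimension, there are other adaptive methods without line search whose steps need not converge. They cover locally Lipschitz variational inequalities [18] and convex problems with locally Hölder gradients [19]. Known rates for projection and contraction methods and for related inexact proximal methods concern averages or the best iterate [20,21]. Last-iterate rates are known for the extragradient method [22].

We study the problem

$$\text{find } x\in H_1 \text{ with } 0\in f(x)+B_1(x),\quad 0\in B_2(Ax), \tag{5}$$

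where $f$ is monotone and is used only through its values. We denote its solution set by $\Gamma$. Problem (5) is the *SVIP* when $f=0$, and it contains (1) after passing to a product space. Our results are as follows.

- Theorem 3.1 extends the convergence theorem for (2)–(3) to uniformly continuous $f$. With a cap on the steps and a safeguard, it allows arbitrary $S_n\ge0$ and requires uniform continuity only on bounded sets. In the non-Lipschitz case the auxiliary parameters must have bounded variation. The theorem contains the main theorem of [10].
- Theorem 3.2 gives a polynomial rate for the residual of the last iterate when the auxiliary parameters are constant. It covers Lipschitz $f$, and Hölder $f$ for a non-inertial safeguarded version.
- Examples 4.2 and 4.3 show that the safeguard and the uniform continuity cannot be dropped.

To our knowledge, neither the convergence of (2)–(3) with vanishing steps nor a last-iterate rate of this kind was known. Our main tool is a comparison of the iterates with an exact proximal sequence, started at the most recent point with a small residual. It is in the spirit of the almost-orbit estimates surveyed in [23]. Restarting an estimate at a recent iterate is also familiar from subgradient methods [24]. The bound we impose on the inertia is weaker than (4), but it is known from other relaxed inertial methods [21,25–27].

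Sect. 2 collects the tools. Sect. 3 presents the algorithm and the two theorems. Sect. 4 gives three examples, Sect. 5 gives applications, and Sect. 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for strong convergence. The letters $c$ and $C$ denote positive constants that do not depend on the iteration indices and may change from line to line.

**Lemma 2.1** (see [28]) *Let $B:H\to2^H$ be maximal monotone and let $\beta,\gamma>0$.*

(a) *$J^B_\beta$ and $I-J^B_\beta$ are firmly nonexpansive, and the fixed points of $J_\beta^B$ are the zeros of $B$.*

(b) *$\|x-J^B_\beta x\|\le\beta\|p\|$ for all $p\in Bx$.*

(c) *$\|J^B_\beta x-J^B_\gamma x\|\le|1-\beta/\gamma|\,\|x-J^B_\gamma x\|$. If $\beta\le\gamma$, then $\|x-J^B_\beta x\|\le\|x-J^B_\gamma x\|$.*

(d) *If $p_n\in Bx_n$, $x_n\rightharpoonup x$ and $p_n\to0$, then $0\in Bx$.*

(e) *If $g:H\to H$ is monotone and continuous, then $g+B$ is maximal monotone.*

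**Lemma 2.2** *A map $g:H\to H$ that is uniformly continuous on bounded sets is bounded on bounded sets. If $g$ is uniformly continuous on $H$, then $\|gx-gy\|\le C(1+\|x-y\|)$ for all $x,y$.*

*Proof.* Divide the segment $[x,y]$ into pieces of a fixed small length, on each of which $g$ changes by at most $1$. ∎

**Lemma 2.3** [29] *Let $\emptyset\ne\Gamma\subset H$. If $\lim\|x_n-z\|$ exists for each $z\in\Gamma$, and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

Let $0\le\theta_n\le\theta<1$ and $\tau=1/(1-\theta)$. Following Attouch and Cabot [25], put

$$t_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots.$$

Then $1\le t_n\le\tau$ and $t_n=1+\theta_{n+1}t_{n+1}$.

**Lemma 2.4** *Let $\kappa>0$ satisfy $\kappa(1-\theta+2\theta^2)<2(1-\theta)^2$. Suppose that $v_{n+1}=\theta_nv_n-h_n$ in $H$, and set*

$$Q_n=t_n\Big(\frac2\kappa-t_n\Big)\|h_n\|^2+2t_n(t_n-1)\theta_n\langle h_n,v_n\rangle .$$

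*Then, with constants depending only on $\theta$ and $\kappa$,*

$$\sum_{n=k}^NQ_n\ge c\Big(\sum_{n=k}^N\|h_n\|^2+\sum_{n=k}^{N+1}\|v_n\|^2\Big)-C\|v_k\|^2 .$$

*Proof.* For $j<n$ put $\pi_{j,n}=\theta_{j+1}\cdots\theta_n$. Then

$$\theta_nv_n=\pi_{k-1,n}v_k-\sum_{k\le j<n}\pi_{j,n}h_j.$$

We have $\pi_{j,n}\le\theta^{n-j}$ and $\pi_{j,n}t_n/t_j=\prod_{i=j}^{n-1}(1-1/t_i)\le\theta^{n-j}$. Multiplying these bounds gives $t_n\pi_{j,n}\le\theta^{n-j}\sqrt{t_jt_n}$.

Let $b_n=\sqrt{t_n}\|h_n\|$ and $X=\sum_{n=k}^Nb_n^2$. Since $\sum_{j<n}\theta^{n-j}b_jb_n\le(\tau-1)X$, we obtain

$$\sum_{n=k}^NQ_n\ge\Big(\frac2\kappa-\tau-2(\tau-1)^2\Big)X-C\|v_k\|\sqrt X .$$

The coefficient of $X$ is positive, because $\tau+2(\tau-1)^2=(1-\theta+2\theta^2)/(1-\theta)^2$. By Young's inequality, the sum is at least $cX-C\|v_k\|^2$.

Finally, summing $\|v_{n+1}\|^2\le\theta\|v_n\|^2+\tau\|h_n\|^2$ gives $\sum_{n=k}^{N+1}\|v_n\|^2\le C(\|v_k\|^2+X)$. ∎

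## 3 Main results

Given positive parameters $\beta_n$ and $\rho_n$, define

$$F_n=A^*(I-J^{B_2}_{\beta_n})A,\qquad G_n=\rho_nf+F_n,\qquad T_n=f+B_1+\rho_n^{-1}F_n .$$

By Lemma 2.1(a), $F_n$ is monotone and $\|A\|^2$-Lipschitz. The method has a *plain* and a *safeguarded* version. The parameters $\theta_n,\beta_n,\rho_n,S_n$ may be chosen during the run.

**Algorithm 3.1**

**Step 0.** Choose $x_0,x_1\in H_1$, $0<\lambda_1\le\bar\lambda<\infty$ and $0<\delta<\mu<1$. Set $n=1$.

**Step 1.** Compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=J^{B_1}_{\rho_n\lambda_n}(w_n-\lambda_nG_nw_n),$$

$$e_n=w_n-y_n,\qquad\Delta_n=G_nw_n-G_ny_n,\qquad d_n=e_n-\lambda_n\Delta_n .$$

If $d_n=0$, stop.

**Step 2.** Choose $\sigma_n$ with $\langle\Delta_n,e_n\rangle\le\sigma_n\le\|\Delta_n\|\|e_n\|$. Call $n$ *regular* if $\lambda_n\sigma_n\le\mu\|e_n\|^2$, and *irregular* otherwise. Set

$$x_{n+1}=w_n-\kappa\alpha_nd_n,\qquad\alpha_n=\frac{\langle e_n,d_n\rangle}{\|d_n\|^2}.$$

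In the safeguarded version, replace $\alpha_n$ by $0$ if $n$ is irregular.

**Step 3.** With $S_n\ge0$, set

$$\lambda_{n+1}=\min\Big\{\frac{\delta\|e_n\|^2}{\sigma_n},\ \lambda_n+S_n,\ \bar\lambda\Big\},$$

omitting the first entry if $\sigma_n=0$.

**Step 4.** Increase $n$ by one and return to Step 1.

We use the following conditions.

**(C1)** $B_1,B_2$ are maximal monotone, $A$ is bounded and linear, $f:H_1\to H_1$ is monotone and uniformly continuous on bounded sets, and $\Gamma\ne\emptyset$.

**(C2)** $0<\kappa<2$, $0\le\theta_n\le\theta<1$, and $\kappa(1-\theta+2\theta^2)<2(1-\theta)^2$.

**(C3)** $\beta_n\ge\beta>0$, $\rho_n\ge\rho>0$, and at least one of the following holds:

- (a) the maps $\rho_nf$ have a common Lipschitz constant, which is automatic if $f=0$;
- (b) $\sum_n\big(|\beta_{n+1}-\beta_n|+|\rho_{n+1}-\rho_n|\big)<\infty$.

**(C4)** If the plain version is used, then $\sum_nS_n<\infty$ and $f$ is uniformly continuous on $H_1$.

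Accuracy is measured by the residual

$$R(x)=\|x-J^{B_1}_1(x-fx)\|+\|Ax-J^{B_2}_\beta Ax\| .$$

It vanishes exactly on $\Gamma$ and is uniformly continuous on bounded sets.

**Remark 3.1** Each $T_n$ is maximal monotone by Lemma 2.1(e), and $0\in T_nz$ for $z\in\Gamma$. The definition of $y_n$ gives

$$\xi_n:=\frac{d_n}{\rho_n\lambda_n}\in T_ny_n. \tag{6}$$

Thus $d_n=0$ implies $y_n\in\Gamma$, by Lemma 3.2 below. From now on we consider runs that do not stop, so $d_n\neq0$ and $e_n\ne0$.

In the next three lemmas we assume (C1)–(C4). Put

$$v_n=x_n-x_{n-1},\qquad h_n=\kappa\alpha_nd_n,\qquad u_n=x_n+\theta_nt_nv_n .$$

In both versions,

$$v_{n+1}=\theta_nv_n-h_n,\qquad u_{n+1}=u_n-t_nh_n,\qquad u_n-y_n=e_n+(t_n-1)\theta_nv_n, \tag{7}$$

$$\kappa\langle h_n,e_n\rangle=\|h_n\|^2,\qquad\|h_n\|\le\kappa\|e_n\|. \tag{8}$$

Let $\mathcal I$ be the set of irregular indices. Put $m_n=\kappa\alpha_n\rho_n\lambda_n$ for regular $n$, so that $h_n=m_n\xi_n$. Put $m_n=0$ for $n\in\mathcal I$.

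**Lemma 3.1** (a) *If $\lambda_{n+1}<\lambda_n$, then $\lambda_{n+1}\ge\delta\|e_n\|/\|\Delta_n\|$. If $n\in\mathcal I$, then $\lambda_{n+1}\le(\delta/\mu)\lambda_n$.*

(b) *If $n$ is regular, then*

$$0<\alpha_n\le\frac1{1-\mu},\qquad\|h_n\|\ge\kappa(1-\mu)\frac{\|e_n\|^2}{\|d_n\|},\qquad\alpha_n\|e_n\|^2\le\frac{\|h_n\|^2}{\kappa^2(1-\mu)}.$$

(c) *In the plain version, $\sum_{n\in\mathcal I}(\lambda_n+\|e_n\|)<\infty$. In both versions, $\sum_{n\in\mathcal I}\|h_n\|<\infty$.*

*Proof.* Part (a) follows from Steps 2 and 3.

For regular $n$ we have $\langle e_n,d_n\rangle\ge\|e_n\|^2-\lambda_n\sigma_n\ge(1-\mu)\|e_n\|^2$. Hence $\|d_n\|\ge(1-\mu)\|e_n\|$. Part (b) follows from these bounds and the identities $\|h_n\|=\kappa\langle e_n,d_n\rangle/\|d_n\|$ and $\|h_n\|^2=\kappa^2\alpha_n\langle e_n,d_n\rangle$.

In the plain version, summing the increments of $\lambda_n$ and using (a) gives

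$$\Big(1-\frac\delta\mu\Big)\sum_{n\in\mathcal I}\lambda_n\le\lambda_1+\sum_nS_n<\infty .$$

For $n\in\mathcal I$, Lemma 2.2, (C3) and (C4) give

$$\mu\|e_n\|<\lambda_n\|\Delta_n\|\le C\lambda_n(1+\|e_n\|).$$

For all but finitely many $n\in\mathcal I$ we have $C\lambda_n\le\mu/2$, and then $\|e_n\|\le2C\lambda_n/\mu$. Together with (8), this proves (c) for the plain version. In the safeguarded version $h_n=0$ on $\mathcal I$. ∎

**Lemma 3.2** *Let $z\in\Gamma$, $p\in T_nx$ and $s=\rho_n\|p\|$. Then*

$$R(x)\le\frac s\rho+\Big(1+\frac{\|A\|}\rho\Big)\sqrt{s\|x-z\|}.$$

*Proof.* Put $r=(I-J^{B_2}_{\beta_n})Ax$ and $q=p-\rho_n^{-1}A^*r\in(f+B_1)x$. Monotonicity gives $\langle q,x-z\rangle\ge0$. By Lemma 2.1(a),

$$\|r\|^2\le\langle A^*r,x-z\rangle\le\rho_n\langle p,x-z\rangle\le s\|x-z\| .$$

Since $x=J_1^{B_1}(x-fx+q)$, the first term of $R(x)$ is at most $\|q\|\le(s+\|A\|\|r\|)/\rho$. The second is at most $\|r\|$, by Lemma 2.1(c). ∎

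We now introduce the *comparison sequence started at $k$*:

$$z_{k+1}=y_k,\qquad z_{j+1}=J^{T_j}_{t_jm_j}z_j\quad(j>k),$$

where $J^{T_j}_0=I$. It is used only in the analysis.

**Lemma 3.3** (a) *For any $a,g\in H_1$ and $a'=a-t_ng$,*

$$\begin{aligned}\|u_{n+1}-a'\|^2={}&\|u_n-a\|^2-Q_n-2t_n\langle h_n-g,y_n-a'\rangle\\&+2t_n\langle g,u_n-y_n\rangle-t_n^2\|g\|^2 .\end{aligned}\tag{9}$$

(b) *Let $z\in\Gamma$. The comparison sequence satisfies $\|z_j-z\|\le\|y_k-z\|$. There are $p_j\in T_jz_{j+1}$, with $p_k=\xi_k$, such that for $j>k$ we have $z_{j+1}=z_j-t_jm_jp_j$ and*

$$\|p_j\|\le\|p_{j-1}\|+C\|y_k-z\|\big(|\beta_j-\beta_{j-1}|+|\rho_j-\rho_{j-1}|\big). \tag{10}$$

(c) *If $j>k$ is regular and $g_j=m_jp_j$, then*

$$\|u_{j+1}-z_{j+1}\|^2\le\|u_j-z_j\|^2-Q_j+2t_j\langle g_j,u_j-y_j\rangle-t_j^2\|g_j\|^2. \tag{11}$$

*Proof.* (a) Expand the square of $u_{n+1}-a'=(u_n-a)-t_n(h_n-g)$. In the cross term, substitute

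$$u_n-a=(y_n-a')+(u_n-y_n)-t_ng.$$

This gives (9), since $2t_n\langle h_n,u_n-y_n\rangle-t_n^2\|h_n\|^2=Q_n$ by (7) and (8).

(b) The resolvents of $T_j$ are nonexpansive and fix $z$, which gives the first claim. Given $p_{j-1}\in T_{j-1}z_j$, put

$$\tilde p_j=p_{j-1}+\rho_j^{-1}F_jz_j-\rho_{j-1}^{-1}F_{j-1}z_j\in T_jz_j .$$

By Lemma 2.1(a) and (c),

$$\|F_jx\|\le\|A\|^2\|x-z\|,\qquad\|F_jx-F_{j-1}x\|\le\frac{\|A\|^2}{\beta}|\beta_j-\beta_{j-1}|\,\|x-z\| .$$

Thus $\|\tilde p_j\|$ is bounded by the right side of (10). If $m_j=0$, take $p_j=\tilde p_j$. Otherwise take $p_j=(z_j-z_{j+1})/(t_jm_j)$. Then $\|p_j\|\le\|\tilde p_j\|$ by Lemma 2.1(b).

(c) Use (9) and $\langle h_j-g_j,y_j-z_{j+1}\rangle=m_j\langle\xi_j-p_j,y_j-z_{j+1}\rangle\ge0$. ∎

**Theorem 3.1** *Assume (C1)–(C4). If Algorithm 3.1 does not stop at a solution, then $R(x_n)\to0$ and $\{x_n\}$ converges weakly to a point of $\Gamma$.*

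*Proof.* ***Part 1.*** *We have $\sum_n(\|h_n\|^2+\|v_n\|^2)<\infty$, and $\lim\|x_n-z\|$ exists for each $z\in\Gamma$.*

Take $a=a'=z$ and $g=0$ in (9):

$$\|u_{n+1}-z\|^2=\|u_n-z\|^2-Q_n-2t_n\langle h_n,y_n-z\rangle. \tag{12}$$

For regular $n$, (6) gives $\langle h_n,y_n-z\rangle\ge0$. Summing and applying Lemma 2.4,

$$\|u_{N+1}-z\|^2+c\sum_{n=1}^N\big(\|h_n\|^2+\|v_{n+1}\|^2\big)\le C+2\tau\sum_{n\in\mathcal I,\,n\le N}\|h_n\|\|y_n-z\|. \tag{13}$$

Let $X_N=\max_{n\le N+1}(\|u_n-z\|+\|v_n\|)$. By (7), $\|y_n-z\|\le\|u_n-z\|+\tau\|v_n\|+\|e_n\|$. By Lemma 3.1(c), the right side of (13) is therefore at most $C(1+X_N)$. In the safeguarded version the last sum is simply zero.

It follows that $X_N^2\le C(1+X_N)$, so $\{X_N\}$ is bounded, and (13) gives the summability. Consequently $\sum|Q_n|<\infty$, and the positive parts of the increments in (12) are summable. Hence $\|u_n-z\|$ converges. Since $u_n-x_n\to0$, Part 1 follows.

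In particular, $\{w_n\}$ is bounded. Since $z=J^{B_1}_{\rho_n\lambda_n}(z-\lambda_nG_nz)$,

$$\|y_n-z\|\le\|w_n-z\|+\bar\lambda\|G_nw_n-G_nz\| .$$

So $\{y_n\}$ is bounded, by Lemma 2.2 and (C3). By (C1) and (C3), there is a bounded non-decreasing function $\omega$ with $\omega(0+)=0$ such that

$$\|\Delta_n\|\le\omega(\|e_n\|)\quad\text{for all }n. \tag{14}$$

Thus $\{d_n\}$ is bounded as well.

***Part 2.*** *We have $\liminf_n\|e_n\|/\lambda_n=0$.*

Suppose instead that $\|e_n\|\ge\varepsilon\lambda_n$ for all $n\ge n_0$, with $\varepsilon>0$. If $n\ge n_0$ and $\lambda_{n+1}<\lambda_n$, Lemma 3.1(a) gives

$$\|\Delta_n\|>\delta\|e_n\|/\lambda_n\ge\delta\varepsilon.$$

By (14), $\|e_n\|\ge c$ for these $n$, and so $\lambda_{n+1}\ge\delta c/\sup\omega$. Therefore $\inf\lambda_n>0$, and $\inf_{n\ge n_0}\|e_n\|>0$.

Each irregular index reduces the step by at least the factor $\delta/\mu$, so infinitely many indices are regular. Along them $\|h_n\|$ is bounded away from zero, by Lemma 3.1(b). This contradicts Part 1.

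***Part 3.*** *Under (C3)(a), $R(x_n)\to0$.*

Let $\ell>0$ be a common Lipschitz constant of the maps $G_n$. By Lemma 3.1(a), $\lambda_n\ge\min\{\lambda_1,\delta/\ell\}$. Since also $\lambda_n\le\bar\lambda$, there is $K$ such that any $K$ consecutive indices include a regular one.

We have $\|d_k\|\le(1+\bar\lambda\ell)\|e_k\|$. Hence Lemma 3.1(b) gives $\|e_k\|+\|d_k\|\le C\|h_k\|$ for regular $k$.

For each $n$ choose a regular $k\in[n,n+K)$. By Part 1, $\|x_n-y_k\|\to0$ and $\rho_k\|\xi_k\|=\|d_k\|/\lambda_k\to0$. Lemma 3.2 gives $R(y_k)\to0$, and so $R(x_n)\to0$.

***Part 4.*** *Under (C3)(b), $R(x_n)\to0$.*

Here $\bar\rho=\sup\rho_n$ is finite. Fix $\varepsilon>0$. For large $n$, let $k=k(n)$ be the last index $k\le n$ with $\|e_k\|\le\varepsilon\lambda_k$. By Part 2, $k(n)\to\infty$.

Consider the comparison sequence started at $k$. Its terms lie in a bounded set that does not depend on $n$ or $\varepsilon$. By (6) and (14), $\|\xi_k\|\le(\varepsilon+\omega(\bar\lambda\varepsilon))/\rho$. By (10) and (C3)(b),

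$$\max_{k\le j\le n}\|p_j\|\le\frac{\varepsilon+\omega(\bar\lambda\varepsilon)}\rho+o(1)\qquad(n\to\infty). \tag{15}$$

Let $k<j\le n$, so that $\lambda_j<\|e_j\|/\varepsilon$. If $j$ is regular, Lemma 3.1(b) and (15) give

$$\|g_j\|\|e_j\|=\kappa\rho_j\|p_j\|\,\alpha_j\lambda_j\|e_j\|\le\frac{\kappa\bar\rho\|p_j\|}\varepsilon\,\alpha_j\|e_j\|^2\le C_\varepsilon\|h_j\|^2 .$$

Moreover,

$$2t_j\langle g_j,(t_j-1)\theta_jv_j\rangle-t_j^2\|g_j\|^2\le\tau^2\|v_j\|^2 .$$

Inserting these bounds and (7) in (11), we get

$$\|u_{j+1}-z_{j+1}\|^2\le\|u_j-z_j\|^2+C_\varepsilon\big(\|h_j\|^2+\|v_j\|^2\big).$$

If $j$ is irregular, (9) with $g=0$ gives the same inequality with an additional term $C\|h_j\|$. Therefore

$$\|u_{n+1}-z_{n+1}\|^2\le\|u_{k+1}-y_k\|^2+C_\varepsilon\sum_{j>k}\big(\|h_j\|^2+\|v_j\|^2\big)+C\sum_{j\in\mathcal I,\,j>k}\|h_j\| .$$

Both sums are tails of convergent series. Also,

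$$\|u_{k+1}-y_k\|\le\|e_k\|+\|h_k\|+\tau\|v_{k+1}\|, \tag{16}$$

and the right side is at most $\bar\lambda\varepsilon+o(1)$. We conclude that

$$\limsup_n\|x_{n+1}-z_{n+1}\|\le\bar\lambda\varepsilon,\qquad\limsup_n\rho_n\|p_n\|\le\frac{\bar\rho}\rho\big(\varepsilon+\omega(\bar\lambda\varepsilon)\big).$$

Apply Lemma 3.2 to $p_n\in T_nz_{n+1}$ and use the uniform continuity of $R$ on bounded sets. This bounds $\limsup R(x_n)$ by a quantity that tends to zero with $\varepsilon$. Hence $R(x_n)\to0$.

***Part 5.*** *The sequence $\{x_n\}$ converges weakly to a point of $\Gamma$.*

Let $\bar x$ be a weak cluster point. Put $a_n=J_1^{B_1}(x_n-fx_n)$ and $b_n=J_\beta^{B_2}Ax_n$. By Parts 3 and 4, $x_n-a_n\to0$ and $Ax_n-b_n\to0$. We have

$$x_n-a_n-fx_n+fa_n\in(f+B_1)a_n,\qquad\beta^{-1}(Ax_n-b_n)\in B_2b_n,$$

and both left sides tend to zero. Lemma 2.1(d) and (e) give $\bar x\in\Gamma$. Part 1 and Lemma 2.3 complete the proof. ∎

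**Remark 3.2** Take the plain version with

$$f=0,\qquad \rho_n=\beta_n/\lambda_n,\qquad \sigma_n=\langle\Delta_n,e_n\rangle,\qquad \bar\lambda=\lambda_1+\sum_nS_n.$$

The cap then has no effect, and Algorithm 3.1 is exactly (2)–(3). Conditions (C3)(a) and (C4) hold. Condition (4) implies $\nu(1-\theta)>\theta(1+\theta+\nu(1-\theta))$, which is equivalent to the inequality in (C2). Thus Theorem 3.1 contains [10, Theorem 3.1].

With the safeguard and any cap $\bar\lambda\ge\lambda_1$, the same iteration converges for every sequence $S_n\ge0$ and every sequence $\beta_n\ge\beta$.

Applying the comparison at many levels of accuracy gives a rate for the last iterate.

**Theorem 3.2** *Assume (C1)–(C4) with $\beta_n\equiv\beta$ and $\rho_n\equiv\rho$. Suppose that one of the following holds:*

(i) *$f$ is Lipschitz continuous;*

(ii) *$f$ is Hölder continuous on bounded sets, the safeguarded version is used, $\theta=0$, and $\sigma_n=\|\Delta_n\|\|e_n\|$.*

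*If Algorithm 3.1 does not stop at a solution, then $R(x_n)=O(n^{-\eta})$ for some $\eta>0$.*

*Proof.* In case (i), $\inf\lambda_n>0$. By Lemma 3.1(c), the plain version then has finitely many irregular indices. After discarding finitely many iterations, we may therefore assume in all cases that $h_j=0$ for $j\in\mathcal I$. Put

$$s_j=\frac{\|e_j\|}{\lambda_j}+\|\Delta_j\|+\theta\|v_j\|,\qquad a_j=\|h_j\|^2+\|v_j\|^2 .$$

We know that $\sum a_j<\infty$. In both cases, regular indices satisfy $\lambda_j\|\Delta_j\|\le C\|e_j\|$. By Lemma 3.1(b),

$$\|e_j\|\le C\|h_j\|,\qquad m_j\le C\lambda_j,\qquad\lambda_js_j\le C\sqrt{a_j}\qquad(j\text{ regular}). \tag{17}$$

***Part 1.*** *There is $\eta_0>0$ such that $\min_{j\le n}s_j\le n^{-\eta_0}$ for all large $n$.*

Suppose that $s_j>\varepsilon$ for all $j\le n$, where $0<\varepsilon\le1/2$. We claim that $\lambda_j\ge c\varepsilon^b$ for $j\le n+1$, with $c>0$ and $b\ge0$ independent of $\varepsilon$.

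In case (i), take $b=0$. In case (ii), there is $\gamma\in(0,1]$ with $\|\Delta_j\|\le C\|e_j\|^\gamma$ for all $j$. If $\lambda_{j+1}<\lambda_j$, then $\|e_j\|/\lambda_j<\|\Delta_j\|/\delta$ by Lemma 3.1(a). Since $\theta=0$, this gives $\|\Delta_j\|\ge\delta\varepsilon/2$. Hence

$$\lambda_{j+1}\ge\frac{\delta\|e_j\|}{\|\Delta_j\|}\ge c\|\Delta_j\|^{1/\gamma-1}\ge c\varepsilon^{1/\gamma-1},$$

which proves the claim.

It follows that each run of consecutive irregular indices in $[1,n]$ has length at most $C\log(1/\varepsilon)$. By (17), each regular $j\le n$ has $a_j\ge c\varepsilon^{2b+2}$. Thus $n\le C\varepsilon^{-2b-2}\log(1/\varepsilon)$, and Part 1 holds with $\eta_0=1/(2b+3)$.

***Part 2.*** *From the best iterate to the last one.*

Let $M\ge2$ be a constant to be chosen, and put $L=\lfloor\eta_0\log n/\log M\rfloor$. For $0\le i\le L$, let $k_i$ be the last index $j\le n$ with $s_j\le M^{-i}$. These indices exist by Part 1, and $k_i\le k_{i-1}$. Put

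$$E_i=\sum_{k_i<j\le n}a_j .$$

Start the comparison sequence at $k=k_i$. By (6) and (10), $\|p_j\|\le\|\xi_k\|\le M^{-i}/\rho$. By (7), (8) and (16),

$$\|u_{k+1}-y_k\|+\|v_{k+1}\|\le CM^{-i}.$$

For regular $j>k$, (17) gives

$$2t_j\langle g_j,u_j-y_j\rangle\le C\lambda_jM^{-i}\sqrt{a_j}\le C\frac{M^{-i}}{s_j}\,a_j .$$

For irregular $j$ we have $h_j=0$, so (11) holds with $g_j=0$ by (9). Summing (11) and using Lemma 2.4, we obtain

$$\|u_{n+1}-z_{n+1}\|^2+c_1\big(E_i+\|v_{n+1}\|^2\big)\le C_1M^{-2i}+C_1\sum_{k_i<j\le n}\frac{M^{-i}}{s_j}\,a_j, \tag{18}$$

where $c_1$ and $C_1$ do not depend on $M$, $i$ or $n$.

All ratios $M^{-i}/s_j$ in (18) are below $1$. If $i\ge1$, those with $j>k_{i-1}$ are below $1/M$. Choose $M=\max\{2,2C_1/c_1\}$. Since $E_i\ge E_{i-1}$, (18) gives

$$\frac{c_1}2E_{i-1}\le C_1M^{-2i}+C_1(E_i-E_{i-1}).$$

Thus $E_{i-1}\le qE_i+M^{-2i}$, where $q=C_1/(C_1+c_1/2)<1$. Iterating, and using $E_L\le\sum_ja_j$, we get

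$$E_i\le Cq^{L-i}+M^{-2i}.$$

Take $i=\lfloor L/2\rfloor$. Then $E_i$ and $M^{-i}$ are both $O(n^{-\eta_1})$ for some $\eta_1>0$. By (18),

$$\|x_{n+1}-z_{n+1}\|^2\le C(E_i+M^{-2i}).$$

By Lemma 3.2, $R(z_{n+1})\le CM^{-i/2}$. Since $R$ is Hölder continuous on bounded sets, the theorem follows. ∎

**Remark 3.3** The exponent $\eta$ depends on the parameters and on the continuity constants. We do not claim that it is optimal.

## 4 Examples

The examples below are verified analytically. In all of them $\theta_n=0$, $\rho_n=1$, $B_1=0$ and $\sigma_n=\langle\Delta_n,e_n\rangle$.

**Example 4.1** *The step sizes can tend to zero.*

Let $H_1=H_2=\mathbb R$, $A=0$, $B_2=0$ and $f(x)=\operatorname{sign}(x)\sqrt{|x|}$. Run the plain version with $\kappa=1$, $\delta=3/4$, $\lambda_1=5/4$, $S_n=0$ and $x_1=1$. Then $y_1=-1/4$, $\Delta_1=3/2$, $d_1=-5/8$ and $\lambda_2=5/8$. By scaling,

$$x_n=\Big(-\frac14\Big)^{n-1},\qquad\lambda_n=\frac54\cdot2^{1-n},\qquad\alpha_n=-2 .$$

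The steps are summable, and every $\alpha_n$ is negative. So Theorem 3.1 cannot be proved through a positive lower bound on $\lambda_n$.

**Example 4.2** *For every sequence $S_n\ge0$ with $\sum S_n=\infty$, and all $\kappa,\delta,\lambda_1,\bar\lambda$, there are a solvable SVIP and parameters $\beta_n\ge1$ for which the plain version is unbounded.*

Choose $1=n_1<n_2<\cdots$ with $\sum_{n_j<n<n_{j+1}}S_n\ge\lambda_1$. Divide the indices $n_j$ into consecutive groups $I_1,I_2,\dots$, where $I_k$ has $k$ elements. Choose $a$ with $\kappa\lambda_1a^2\ge80$, and put

$$N_k=\max I_k,\qquad\varepsilon_k=\frac\delta{8N_k},\qquad s_0=1,\qquad s_k=\frac{\varepsilon_ks_{k-1}}{\bar\lambda a^2}.$$

Let $H_1=H_2=\ell^2$, $f=0$, $A=aI$, $B_2=\operatorname{diag}(s_1,s_2,\dots)$ and $x_1=(2^{-i})_{i\ge1}$. Then $0\in\Gamma$. Set $\beta_n=1/s_k$ for $n\in I_k$, and $\beta_n=1$ otherwise.

At iteration $n$, write $x^i$ for the coordinates of $x_n$, and put

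$$\zeta_i=\frac{\lambda_na^2\beta_ns_i}{1+\beta_ns_i}.$$

The iteration multiplies $x^i$ by $1-\kappa\alpha_n\zeta_i(1-\zeta_i)$, where

$$\alpha_n=\frac{\sum_i\zeta_i^2(1-\zeta_i)(x^i)^2}{\sum_i\zeta_i^2(1-\zeta_i)^2(x^i)^2}. \tag{19}$$

By the choice of $s_i$, we have $\zeta_i\le\varepsilon_i$ unless $n\in I_k$ for some $k\ge i$.

If $n$ belongs to no group, then $1\le\alpha_n\le2$ and $\sigma_n\le a^2s_1\|e_n\|^2\le\delta\|e_n\|^2/\bar\lambda$. Hence $\lambda_{n+1}=\min\{\lambda_n+S_n,\bar\lambda\}$. It follows that $\lambda_{n_j}\ge\lambda_1$ for all $j$.

We show by induction that $|\alpha_n|\le2$ for all $n$, and that each $n\in I_k$ multiplies $|x^k|$ by at least $4$. Let $n\in I_k$. Each earlier iteration with $\zeta_i\le\varepsilon_i$ multiplied $x^i$ by a number within $1/(2N_i)$ of $1$. A product of at most $N_i$ such numbers lies in $[1/2,2]$. Thus

$$|x^k|\ge2^{-k-1},\qquad|x^i|\le2^{1-i}\quad(i>k).$$

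Put $\zeta=\lambda_na^2\ge40$. Then $\zeta/2\le\zeta_i\le\zeta$ for $i\le k$, so

$$P:=\sum_{i\le k}\zeta_i^2(\zeta_i-1)(x^i)^2\ge4^{-k-1},\qquad\sum_{i>k}\zeta_i^2(x^i)^2\le\frac{4^{-k}}{48}\le\frac P2 .$$

The numerator of (19) lies in $[-P,-P/2]$, and the denominator lies in $[P,\zeta P]$. Therefore $-1\le\alpha_n\le-1/(2\zeta)$, and

$$\kappa\alpha_n\zeta_k(1-\zeta_k)\ge\kappa\cdot\frac1{2\zeta}\cdot\frac\zeta2\cdot\frac\zeta4\ge5 .$$

This completes the induction. The algorithm never stops, since $d_n$ has nonzero coordinates of large index. Finally, $\|x_{N_k+1}\|\ge4^k2^{-k-1}\to\infty$.

**Example 4.3** *There is a monotone, locally Lipschitz $f$ with $f(0)=0$ for which the safeguarded version does not converge weakly, even with $\sum S_n<\infty$.*

Let $A=0$, $B_2=0$, $\beta_n=1$ and $\kappa=\bar\lambda=1$. Let $H_1=\mathbb C\times L^2([1,2];\mathbb C)$, regarded as a real Hilbert space. We view its elements as functions of $s$, with $s=1$ on the first factor. Let $P$ be the projection onto the second factor, and let $K$ be multiplication by $\mathrm is$. The operator $K$ is bounded and skew. We first define the run and then construct $f$.

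*The run.* Let $\Lambda_k=4^{-k}\Lambda_0$, with $\Lambda_0>0$ small. Choose integers $N_k>8$ such that

$$\delta\Lambda_kN_k>1,\qquad\sum_{k\ge1}\frac1{N_k}\le\Lambda_0,\qquad\frac{1+4/N_k^2}{1-8/N_k}\le1+\frac{\Lambda_k^2}4 .$$

Stage $k\ge1$ consists of $N_k$ regular iterations with $\lambda_n=1/N_k$, followed by one irregular iteration $n_k$ with $\lambda_{n_k}=\Lambda_k$. Put $S_{n_k-1}=\Lambda_k-1/N_k$, and $S_n=0$ otherwise. Then $\sum S_n<\infty$.

Start from $x_1\equiv1$, and define

$$y_n=(1-\mathrm i\lambda_ns)x_n,\qquad x_{n_k+1}=x_{n_k}.$$

At regular indices apply Step 2 with $G_n=K$. This gives $x_{n+1}=M_nx_n$, where

$$M_n=1-\alpha_n(\mathrm i\lambda_ns+\lambda_n^2s^2),\qquad\frac1{1+4\lambda_n^2}\le\alpha_n\le1 .$$

Since $|M_n|^2=1-\alpha_n\lambda_n^2s^2\big(2-\alpha_n(1+\lambda_n^2s^2)\big)$, we have

$$1-8\lambda_n^2\le|M_n|^2\le1,\qquad|M_n-\exp(-\mathrm i\lambda_ns)|\le C\lambda_n^2. \tag{20}$$

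Let $\phi_n$ be the sum of $\lambda_j$ over regular $j<n$. Then $\phi_{n_k}=k$. By (20), both $x_n$ and $y_n$ differ from $\exp(-\mathrm i\phi_ns)$ by at most $C\Lambda_0$, uniformly in $s$. For small $\Lambda_0$, the first coordinate of $x_n$ therefore does not converge. So $\{x_n\}$ has no weak limit.

Put $\psi_k=Py_{n_k}$. For $k>l$, (20) shows that $x_{n_k}$ differs uniformly from $\exp(-\mathrm i(k-l)s)x_{n_l}$ by at most $C\sum_{j>l}1/N_j$. The Riemann–Lebesgue lemma then gives $\psi_k\rightharpoonup0$.

*Separation.* Let $b_k$ be the supremum of $\langle\psi_k,\cdot\rangle$ over all $x_n$ and all $y_n$ with $n\ne n_k$. We claim that

$$\tfrac12\le b_k<\|\psi_k\|^2. \tag{21}$$

The lower bound holds because $\langle\psi_k,x_{n_k}\rangle=\|Px_{n_k}\|^2\ge1/2$.

For the upper bound, first let $x$ be one of these points in stage $k$ or later. By (20) and the choice of $N_k$ and $\Lambda_k$,

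$$\|Px\|^2\le\Big(1+\frac{\Lambda_k^2}4\Big)\|Px_{n_k}\|^2,\qquad\text{while}\qquad\|\psi_k\|^2\ge(1+\Lambda_k^2)\|Px_{n_k}\|^2 .$$

If $x$ belongs to an earlier stage, its phase $\phi_n$ is at most $k-1$. For $t\ge1$ we have $\big|\int_1^2\exp(\mathrm ist)\,ds\big|\le2\sin\frac12<1$. So, for small $\Lambda_0$,

$$\langle\psi_k,x\rangle\le2\sin\tfrac12+C\Lambda_0<1-C\Lambda_0\le\|\psi_k\|^2 .$$

This proves (21).

*The operator.* With constants $c_k>0$, define

$$f(x)=Kx+\sum_{k\ge1}c_k\max\{0,\langle\psi_k,x\rangle-b_k\}\,\psi_k .$$

Since $\psi_k\rightharpoonup0$ and $b_k\ge1/2$, every point has a neighbourhood on which only finitely many terms are nonzero. Hence $f$ is monotone and locally Lipschitz, and $f(0)=0$.

By the definition of $b_k$, $f$ agrees with $K$ at all points of the run except the points $y_{n_k}$. At $y_{n_k}$, only the $k$th term of the sum is active. So $\sigma_n=0$ when $n$ is not one of the $n_k$, while

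$$\sigma_{n_k}=c_k\big(\|\psi_k\|^2-b_k\big)\langle\psi_k,y_{n_k}-x_{n_k}\rangle>0 .$$

Choose $c_k$ so that $\sigma_{n_k}=\delta N_{k+1}\|e_{n_k}\|^2$. Since $\delta\Lambda_kN_{k+1}>1$, the index $n_k$ is irregular, $d_{n_k}\ne0$, and $\lambda_{n_k+1}=1/N_{k+1}$. Thus Algorithm 3.1 generates exactly the run defined above.

## 5 Applications

In this section we assume (C2) and consider runs that do not stop at a solution.

### 5.1 Split feasibility problem

Let $\mathcal C\subset H_1$ and $\mathcal Q\subset H_2$ be non-empty, closed and convex. The split feasibility problem (*SFP*) asks for $x\in\mathcal C$ with $Ax\in\mathcal Q$. It is problem (5) with $f=0$ and with $B_1,B_2$ the normal cones of $\mathcal C,\mathcal Q$. Their resolvents are the projections $P_{\mathcal C}$ and $P_{\mathcal Q}$ for every parameter, so we may take $\rho_n=\beta_n=1$.

**Algorithm 5.1** Run Algorithm 3.1 with

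$$G_n=A^*(I-P_{\mathcal Q})A,\qquad y_n=P_{\mathcal C}(w_n-\lambda_nG_nw_n).$$

Theorems 3.1 and 3.2(i) give the following result.

**Theorem 5.1** *Suppose that the SFP has a solution. Use either the plain version with $\sum S_n<\infty$, or the safeguarded version with arbitrary $S_n\ge0$. Then $\{x_n\}$ converges weakly to a solution, and for some $\eta>0$,*

$$\operatorname{dist}(x_n,\mathcal C)+\operatorname{dist}(Ax_n,\mathcal Q)=O(n^{-\eta}).$$

In particular, this rate holds for [10, Algorithm 5.1] without any modification.

### 5.2 Split monotone variational inclusion problem

Problem (1) has the form (5) on $H_1\times H_2$. Take $f=f_1\times f_2$, the first set-valued operator $B_1\times B_2$, and the linear map $(x',x'')\mapsto Ax'-x''$. For the second set-valued operator, take the normal cone of $\{0\}\subset H_2$. The solutions are exactly the pairs $(z,Az)$ with $z$ solving (1).

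**Algorithm 5.2** Run Algorithm 3.1 on $H_1\times H_2$, with $x_n=(x_n',x_n'')$, $\rho_n=\beta_n=1$, and

$$G_n(x',x'')=\big(f_1x'+A^*(Ax'-x''),\ f_2x''+x''-Ax'\big),$$

$$y_n=\big(J^{B_1}_{\lambda_n}\times J^{B_2}_{\lambda_n}\big)(w_n-\lambda_nG_nw_n).$$

**Theorem 5.2** *Let $f_1,f_2$ be monotone, and suppose that (1) has a solution. Assume one of the following:*

(a) *the plain version is used, $\sum S_n<\infty$, and $f_1,f_2$ are uniformly continuous;*

(b) *the safeguarded version is used, and $f_1,f_2$ are uniformly continuous on bounded sets.*

*Then $\{x_n'\}$ converges weakly to a solution of (1), and $Ax_n'-x_n''\to0$.*

*Proof.* Condition (C3)(b) holds, so Theorem 3.1 applies. The second term of $R(x_n)$ equals $\|Ax_n'-x_n''\|$. ∎

In finite dimension, case (b) covers all continuous monotone operators $f_1,f_2$.

### 5.3 Split minimization problem

For $i=1,2$, let $g_i:H_i\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $\varphi_i:H_i\to\mathbb R$ be convex and Fréchet differentiable. Consider the split minimization problem (*SMP*)

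$$\text{find } x\in\operatorname{argmin}(\varphi_1+g_1)\ \text{ with }\ Ax\in\operatorname{argmin}(\varphi_2+g_2).$$

This is (1) with $f_i=\nabla\varphi_i$ and $B_i=\partial g_i$. The resolvents in Algorithm 5.2 become proximal maps, and Theorem 5.2 gives the following.

**Theorem 5.3** *Suppose that the SMP has a solution and that $\nabla\varphi_1,\nabla\varphi_2$ are uniformly continuous on bounded sets. For arbitrary $S_n\ge0$, the sequence $\{x_n'\}$ generated by the safeguarded Algorithm 5.2 converges weakly to a solution.*

This covers, for example, $\varphi_i(x)=\|x-b_i\|^p$ for every $p>1$. On a nonzero space, its gradient is globally Lipschitz only when $p=2$.

## 6 Conclusions

The self-adaptive iteration of Ma and Jia does not need its step sizes to stay away from zero. It converges weakly in the presence of a uniformly continuous monotone term, provided the auxiliary parameters have bounded variation. With a cap and a safeguard, the step size increments may be arbitrary, and uniform continuity on bounded sets is enough. Examples 4.2 and 4.3 show that the safeguard and the uniform continuity are both needed. Under the hypotheses of Theorem 3.2, the same comparison argument gives a polynomial rate for the last iterate. We have not determined the best exponent in that rate, or whether bounded variation is necessary in the non-Lipschitz case.
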